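# ROBUST DECISION TOPOLOGY OF MULTI-HEAD ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Along an affine query path, the number of alternating attention decisions that survive all head gains in $[1-\delta,1+\delta]$ is known to be bounded in terms of the head count $H$ and $\delta$ alone. We ask how many components and holes survive when the query ranges over a $d$-dimensional patch. For $d\ge2$ there is no such ceiling: two heads produce arbitrarily many. We determine their growth under a score budget $x$. Put $D=\log(1/\delta)$. For small $\delta$, every $H\ge2$, and $1\le x\le HD$, we find the maximal order of each robust Betti number of degree below $d$. It has a factorial regime, a regime $(HxD)^{d/2}$, and a regime $(xD)^d$ in which additional heads no longer help. For $x\ge HD$, $d\ge2$, and $H\le\delta^{-1/2}$, the order is $(HD)^{(d+1)/2}x^{(d-1)/2}$, which is superlinear in head count. Constants depend only on $d$. The upper bounds hold at every width and context length, and finite scalar attention layers attain them.

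## 1 INTRODUCTION

*The head-count ceiling on gain-stable decisions is special to one-dimensional query paths.* We show that it fails on a square, and we prove the laws that replace it in each fixed dimension.

Anonymous (2026) studies how one attention layer responds to a change in one source value while the query moves along a line. A threshold label counts only if it survives independent relative errors $\delta$ in the head gains. The maximal number of alternations is $\Theta(H\delta^{-1}\log(1/\delta))$, however large the scores are. The proof uses the fact that a source weight rises and falls only once along a line.

That theorem constrains every line through a decision region. It does not say how many pieces the region has, or how many tunnels and cavities. We count those that survive all gains. In higher dimension a source weight has convex superlevel sets, and the boundaries of two convex sets can cross arbitrarily often. The problem is to count the features that $H$ heads create together at a given score resolution.

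Let $x$ bound the source-relative score slopes on $[0,1]^d$, and put $D=\log(1/\delta)$. For $d\ge2$, large $D$, $H\ge2$, and $x\ge1$, each robust Betti number of degree $0,\dots,d-1$ has maximal order

$$
\begin{cases}
\big(D/\log(e+D/(Hx))\big)^d, & x\le D/H,\\
(xD)^d, & x\le H/D,\\
(HxD)^{d/2}, & \max\{D/H,H/D\}\le x\le HD,\\
(HD)^{(d+1)/2}\,x^{(d-1)/2}, & x\ge HD,\quad H\le\delta^{-1/2}.
\end{cases}
$$

On a square at high score, for example, $H$ heads give order $H^{3/2}$ times as many components as two heads. The first three lines also hold for $d=1$, where they remove the restriction $H\le D$ from the known joint law. The proof of the last line sums a geometric series whose ratio is one exactly when $d=1$. This accounts for the logarithmic score dependence found on paths.

## 2 Query Patches and Robust Betti Numbers

We use the interface of Anonymous (2026), with scalar payload and Euclidean output. The final query depends affinely on $z\in\Omega=[0,1]^d$, so every score $\ell_{hi}$ is affine. Changing the payload of source token $s$ at fixed scores gives the response

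$$
T_t(z)=\sum_{h=1}^H t_hb_hw_h(z),\qquad \frac1{w_h}=Q_h=\sum_i e^{\ell_{hi}-\ell_{hs}}. \tag{1}
$$

Here $b_h$ is a fixed output vector and $t\in[1-\delta,1+\delta]^H$ is the gain vector. The layer has *score budget* $x$ if $|\nabla(\ell_{hi}-\ell_{hs})|\le x$ for all $h,i$. Then $\phi_h=\log Q_h$ is convex and $x$-Lipschitz on $\mathbb R^d$. We discard heads with $b_h=0$, write $a_h=|b_h|w_h$, and scale the threshold to one.

**Definition 1** (Robust Betti numbers)**.** *The robustly active and inactive sets are*

$$
\mathcal A=\{z\in\Omega:|T_t(z)|>1\text{ for all }t\},\qquad
\mathcal I=\{z\in\Omega:|T_t(z)|\le1\text{ for all }t\}.
$$

*The robust Betti number $\beta_j$ is the rank of the inclusion map $\mathsf H_j(\mathcal A)\to\mathsf H_j(\Omega\setminus\mathcal I)$ in rational homology.*

Thus $\beta_0$ counts robustly active points separated from one another by robustly inactive walls. Factoring the inclusion gives

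$$
\mathcal A\subset\mathcal S\subset\Omega\setminus\mathcal I
\quad\Longrightarrow\quad
\beta_j\le\dim\mathsf H_j(\mathcal S). \tag{2}
$$

In particular, the counted features occur in $\{|T_t|>1\}$ for every $t$. When $d=1$, a longest robust alternating sequence has between $2\beta_0-2$ and $2\beta_0$ transitions.

Let $\mathcal B_{d,j}(H,x,\delta)$ be the supremum of $\beta_j$ over $H$-head layers with budget $x$. Width, context length, intercepts, and output vectors are finite but otherwise unrestricted. Throughout, $c$, $C$, and implicit constants depend only on $d$.

## 3 The Head-Count Ceiling Fails in Two Dimensions

**Proposition 2** (Unrestricted scores)**.** *If $d\ge2$ and $\delta<1/3$, two scalar heads attain arbitrarily large $\beta_0$. If the $b_h$ are scalars of one sign, then for every $d$ and $0<\delta<1$,*

$$
\beta_j\le\big(e(2+1/\delta)\big)^{H(j+1)}.
$$

*Proof.* Use only two coordinates, with origin at the center of the square. For $N\ge3$, let $u_k=(\cos(\pi k/N),\sin(\pi k/N))$ for $0\le k<2N$, and choose $\frac12\cos(\pi/N)<r<\frac12$. Take $b_1=3$, $b_2=-3$, and

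$$
Q_1=2+\sum_{k\text{ even}}e^{B(\langle u_k,z\rangle-r)},\qquad
Q_2=2+\sum_{k\text{ odd}}e^{B(\langle u_k,z\rangle-r)}.
$$

On the rays bisecting consecutive $u_k$, symmetry gives $w_1=w_2\le1/2$, so $|T_t|\le3\delta<1$. At $u_k/2$, one weight tends to zero and the other to $1/2$ as $B\to\infty$. These $2N$ points are eventually robustly active, and the rays separate them.

For equal signs, put $m=\lceil H/\delta\rceil$. Let $\mathcal S$ be the union of the compact convex sets $\{z\in\Omega:a_h(z)\ge k_h/m\text{ for all }h\}$, over nonnegative integers with $\sum_h k_h=m$. On $\mathcal S$ we have $\sum_h a_h\ge1$, which excludes robust inactivity. On $\mathcal A$ we have $m\sum_h a_h>m+H$, so $\sum_h\lfloor ma_h\rfloor\ge m$. Hence (2) applies. There are at most $\binom{m+H}{H}\le(e(2+1/\delta))^H$ sets. By the nerve theorem, $\dim\mathsf H_j(\mathcal S)$ is at most the number of their $(j+1)$-element subfamilies. □

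With scalar outputs, unbounded robust topology therefore requires cancellation between heads.

## 4 A Joint Law for Every Head Count

Define

$$
\nu(H,x)=
\begin{cases}
D/\log(e+D/(Hx)), & Hx\le D,\\
\min\{\sqrt{HxD},\,xD\}, & Hx>D.
\end{cases}
$$

**Theorem 3** (Joint score–head law)**.** *For each $d\ge1$ there is $D_0(d)$ such that, for $D\ge D_0(d)$, $0\le j<d$, $H\ge2$, and $1\le x\le HD$,*

$$
\mathcal B_{d,j}(H,x,\delta)=\Theta\big(\nu(H,x)^d\big). \tag{3}
$$

At a fixed score budget, the order stops growing at $H\asymp xD$ in every dimension.

**Cells adapted to the scores.** Suppose the $\phi_h$ together deviate from their tangent planes by $O(D)$ on a cell, and each varies by $O(D)$. After clearing denominators, a polynomial of degree $O(D)$ separates the two robust labels there. The cell contributes $O(D^d)$ homology classes. To choose large cells, we associate with a convex function $\Psi$ the symmetric convex sets

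$$
M(z)=\{v:\Psi(z+v)+\Psi(z-v)-2\Psi(z)\le1\}. \tag{4}
$$

If $\Psi$ is $\Lambda$-Lipschitz, a cover by such cells inside a region $U$ needs only

$$
O\big(\sqrt{\operatorname{vol}(U)\,\Lambda^d}\big) \tag{5}
$$

members. Taking $\Lambda\asymp Hx/D$ gives $(HxD)^{d/2}$. Appendices A and B prove all three upper bounds.

**Exchanging heads for score.** A classical rational function oscillates $n$ times between zero and one using $2n$ heads of slope $\sigma$. Its cancellation cost is $\exp O(n\log(1+1/\sigma))$, up to a factor $n$. Any $m$ of these heads can be approximated by two heads of slope $2m\sigma$. Optimizing this exchange gives all three rates. Adding one wave per coordinate then produces linked active and inactive spheres of every complementary dimension. Appendix D gives the construction.

## 5 A Matching High-Score Law

**Theorem 4** (High-score law)**.** *Let $d\ge2$, $0\le j<d$, $D\ge D_0(d)$, $2\le H\le\delta^{-1/2}$, and $x\ge HD$. Then*

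$$
\mathcal B_{d,j}(H,x,\delta)=\Theta\big((HD)^{(d+1)/2}x^{(d-1)/2}\big). \tag{6}
$$

*The upper bound holds for all $H\le1/\delta$. For $d=1$, the corresponding upper bound is $O(HD\log(ex/(HD)))$.*

Capacity is nondecreasing in $H$ and in $1/\delta$. Its order in $x$ is therefore $x^{(d-1)/2}$ for every fixed $H\ge2$ and small $\delta$, when $d\ge2$. We do not determine the joint dependence on $H$ and $\delta$ when both $H>\delta^{-1/2}$ and $x>HD$.

**Fine structure lies near convex boundaries.** Each head is negligible outside a convex set. Slopes of order $LD$ can affect the decision only within distance $O(1/L)$ of one of these $H$ boundaries. That region has volume $O(H/L)$, and the relevant Lipschitz constant is $O(HL)$. Summing (5) over dyadic $L$ from $H$ to about $x/D$ gives

$$
\beta_j\le CD^d\sum_L\sqrt{(H/L)(HL)^d}
=CD^dH^{(d+1)/2}\sum_L L^{(d-1)/2}. \tag{7}
$$

For $d\ge2$ the finest scale dominates, while for $d=1$ all scales contribute equally. Appendix C proves (7).

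**Reusing every head on every cap.** We place order $(x/(HD))^{(d-1)/2}$ thin boxes along a paraboloid. Each box lies beyond a hyperplane that separates it from the others. Tokens assigned to one box can therefore be exponentially suppressed on all the rest. The same $H$ heads create order $(HD)^d$ features in each box, which matches (7). Appendix E gives the details.

## 6 Related Work

**Gain-robust capacity.** Anonymous (2026) is the closest work. It proves the $d=1$ case of (3) for $H\le D$ and treats $x\le1$ for all $H$. It also gives sharp high-score path laws with constants depending on $H$. We borrow its denominator clearing and tangent tilting, its treatment of relative approximation errors as gains, its two-head reciprocal identity, and its localization windows. Its results concern paths only.

**Regions of attention layers and networks.** Su & Liu (2026) count hard-routing regions in terms of context length and head count. Bianchini & Scarselli (2014) bound Betti numbers of neural decision regions through the number of units. Our count is independent of the number of exponential terms. Rajaraman et al. (2026) use polynomial sign patterns to bound the Boolean functions computable with a given head count. Usami et al. (2026) study the context cost of fusing heads by multiplying denominators. Lemma S6 uses the same product and tracks its cost in slope and cancellation.

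**Stable topology.** Definition 1 is a persistent Betti number, in the spirit of the robust homology of Bendich et al. (2013). Bounding such numbers by local polynomial approximation goes back to Yomdin (1985), and Buhovsky et al. (2022) develop a multiscale version on cubes. Our high-score bound needs cells whose aspect ratio grows with $x$.

**Convex covering and rational approximation.** The sets (4) are Macbeath regions in functional form. The exponent $(d-1)/2$ is familiar from polytope approximation (Dudley, 1974). The idea of packing Macbeath regions in a body and its polar simultaneously is due to Arya et al. (2020); Lemma S3 is a localized version for convex functions. Lemma S5 uses Chebyshev–Markov rational functions (see Borwein et al., 1994), with geometric nodes as in Newman (1964).

## 7 Conclusion

On query patches of dimension at least two, head count alone does not bound stable decision topology. A score budget restores a finite count, with the same order in every homological degree below $d$. Head count saturates at $H\asymp xD$ and has exponent $(d+1)/2$ at high score. The joint high-score law for $H>\delta^{-1/2}$ remains open.

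## A Local Polynomial Separators

Throughout the appendices, $D\ge D_0(d)$ is sufficiently large. A *cell* is a set $R=z+V$, where $V$ is a closed parallelepiped centered at zero. A *separator* on $R$ is a real polynomial that is nonnegative on $R\cap\mathcal A$ and negative on $R\cap\mathcal I$. If $R\cap\mathcal I$ is empty, the constant one is a separator.

**Lemma S1** (Gluing)**.** *Suppose $N$ cells cover $\Omega$, each has a separator of degree at most $n$ with $n\ge1$, and they can be ordered so that each meets at most $C$ earlier cells. Then $\beta_j=O(Nn^d)$ for $j<d$.*

*Proof.* For cells $R_i$ with separators $P_i$, put $\mathcal S_i=\Omega\cap R_i\cap\{P_i\ge0\}$. Their union satisfies (2). The Mayer–Vietoris inequality for compact semialgebraic sets (Basu et al., 2006, Chapter 7) states that

$$
\dim\mathsf H_j\Big(\bigcup_i\mathcal S_i\Big)\le
\sum_{1\le|J|\le j+1}\dim\mathsf H_{j+1-|J|}\Big(\bigcap_{i\in J}\mathcal S_i\Big).
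$$

Only $O(N)$ intersections are nonempty. By Milnor (1964, Theorem 3), a subset of $\mathbb R^d$ defined by weak polynomial inequalities whose degrees sum to $k$ has total Betti number at most $\frac12(k+2)(k+1)^{d-1}$. Here $k=O(n)$. □

At a robustly inactive point $z_1$, subtracting the responses with gains $1\pm\delta s_h$ gives

$$
\Big|\sum_h s_hb_hw_h(z_1)\Big|\le1/\delta\qquad\text{for all }s\in[-1,1]^H. \tag{8}
$$

**Lemma S2** (Local separation)**.** *Let $R=z+V$, $r\ge2$, $\kappa\ge1$, and let $S$ be a set of heads. Suppose $\sum_{h\notin S}a_h\le\delta/4$ on $R$ and, for all $v\in rV$,*

$$
\sum_{h\in S}\big[\phi_h(z+v)-\phi_h(z)-\langle\nabla\phi_h(z),v\rangle\big]\le\kappa D,
\qquad
|\langle\nabla\phi_h(z),v\rangle|\le\kappa D\quad(h\in S). \tag{9}
$$

*Then $R$ has a separator of degree at most $n=\lceil(8\kappa+4)D/\log r\rceil$.*

*Proof.* We may assume that some $z_1\in R$ is robustly inactive. Define

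$$
q_h(v)=\frac{Q_h(z+v)}{Q_h(z)}e^{-\langle\nabla\phi_h(z),v\rangle},\qquad
q=\prod_{h\in S}q_h,\qquad
Y(v)=q(v)\sum_{h\in S}b_hw_h(z+v).
$$

Each $q_h$ is a positive exponential sum, and convexity gives $q_h\ge1$ at real arguments. We can write $Y=\sum_{h\in S}s_hb_hw_h(z_1)$ with entire coefficients

$$
s_h(v)=\frac{w_h(z)}{w_h(z_1)}\,e^{-\langle\nabla\phi_h(z),v\rangle}\prod_{k\in S\setminus\{h\}}q_k(v).
$$

For $v\in V$ and complex $|\zeta|\le r$, we have $|q_k(\zeta v)|\le q_k((\operatorname{Re}\zeta)v)$. Thus (9) gives $|s_h(\zeta v)|\le e^{4\kappa D}$. Applying (8) to real and imaginary parts yields $|Y(\zeta v)|\le2e^{(4\kappa+1)D}$.

The entire function $F=\sum_iY_i^2-q^2$ is therefore bounded by $5e^{(8\kappa+2)D}$ at these arguments. Let $P$ be its Taylor polynomial of total degree $n$. Cauchy's estimate in $\zeta$ gives, on $V$,

$$
|F-P|\le5e^{(8\kappa+2)D}r^{-n}\le5\delta^2.
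$$

The common gains $1\pm\delta$ show that the unperturbed norm exceeds $1/(1-\delta)$ on $\mathcal A$ and is at most $1/(1+\delta)$ on $\mathcal I$. Removing the heads outside $S$ changes it by at most $\delta/4$. Since $q\ge1$, we obtain $F\ge\delta/2$ at points of $R\cap\mathcal A$ and $F\le-\delta/2$ at points of $R\cap\mathcal I$. Hence $P$ separates them. □

**The factorial bound.** Suppose $Hx\le D$. Use the single cell $\Omega$, all heads, and $r=e+D/(Hx)$. The Lipschitz bound gives (9) with $\kappa=4\sqrt d$. Lemmas S1 and S2 give $\beta_j=O(\nu^d)$.

**The head-independent bound.** Cover $\Omega$ by a grid of $O(x^d)$ cubes $z+V$ of circumradius at most $1/(8x)$. For $v\in V$ and $|\zeta|\le2$,

$$
|Q_h(z+\zeta v)/Q_h(z)-1|\le e^{1/4}-1<1/2.
$$

The degree-$n$ Taylor polynomial $p_h$ of $w_h$ therefore has relative error at most $3\cdot2^{-n}$ on the cube. Choose $n=O(D)$ to make this at most $\delta/2$. At each point the ratios $p_h/w_h$ are admissible gains, and they remain admissible after multiplication by $1+\delta/3$. Thus $|\sum_hb_hp_h|^2-1$ is a separator, and $\beta_j=O((xD)^d)$.

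## B Covering by Cells of a Convex Function

**Lemma S3** (Localized covering)**.** *Let $\Psi:\mathbb R^d\to\mathbb R$ be convex and $\Lambda$-Lipschitz, with all sets (4) bounded. Let $Z$ be bounded, and let a measurable set $U$ contain $z+\frac1{16}M(z)$ for every $z\in Z$. Then $Z$ is covered by at most $C(\operatorname{vol}(U)\Lambda^d)^{1/2}$ cells $z_i+V_i$, where $z_i\in Z$ and $V_i\subset\frac1{16}M(z_i)$. Every set $y+\frac1{16}M(y)$ meets at most $C$ of these cells.*

*Proof.* **Comparison of neighbors.** Subtracting an affine function does not change $M$. For a given $z$, we may thus normalize $\Psi\ge0=\Psi(z)$. Then $\Psi\le\theta$ on $z+\theta M(z)$ for $0\le\theta\le1$.

If $y\in z+\frac14M(z)$ and $v\in\frac14M(z)$, then $\Psi(y\pm v)\le\frac12$. Hence $M(z)\subset4M(y)$. If $y\in z+\frac1{16}M(z)$, the roles can be reversed, giving $M(y)\subset4M(z)$. Consequently, whenever $z+\frac1{16}M(z)$ meets $z'+\frac1{16}M(z')$, each of $M(z),M(z')$ lies in sixteen times the other.

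**Packing points.** Put $\eta=1/(272d)$. Choose a maximal family $z_1,\dots,z_N\in Z$ for which the sets $z_i+\eta M_i$ are disjoint, where $M_i=M(z_i)$. It is finite because each $M(z)$ contains the ball of radius $1/(2\Lambda)$. By maximality and the comparison, the sets $z_i+17\eta M_i$ cover $Z$.

By Auerbach's lemma, $M_i$ lies between the unit $\ell_1$ and $\ell_\infty$ balls in suitable linear coordinates. This supplies a parallelepiped with $17\eta M_i\subset V_i\subset\frac1{16}M_i$. It also gives $\operatorname{vol}(M_i)\operatorname{vol}(M_i^\circ)\ge c$, where $M_i^\circ$ is the polar body.

If $y+\frac1{16}M(y)$ meets $z_i+V_i$, then $z_i+\eta M_i$ lies in $y+2M(y)$ and has volume at least $(\eta/16)^d\operatorname{vol}M(y)$. Disjointness proves the last assertion of the lemma. It also gives

$$
\sum_i\operatorname{vol}(M_i)\le C\operatorname{vol}(U). \tag{10}
$$

**Packing slopes.** The compact convex set

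$$
E_i=\{p:\Psi(y)\ge\Psi(z_i)+\langle p,y-z_i\rangle-1\text{ for all }y\}
$$

lies in the ball of radius $\Lambda$. We claim that $E_i-E_i\supset\frac12M_i^\circ$. Normalize at $z_i$ as above. This translates $E_i$ so that it contains zero. For $v\in\partial M_i$, we have $\Psi(z_i+v)\ge\frac12$ after possibly changing the sign of $v$. Then $\Psi(z_i+sv)+1\ge s/2$ for all real $s$. Hahn–Banach gives $p\in E_i$ with $\langle p,v\rangle=\frac12$. Comparing support functions proves the claim.

The centroid $p_i$ of a convex body $E_i$ satisfies the Minkowski–Radon inclusion $p_i-E_i\subset d(E_i-p_i)$. Hence $p_i+2\gamma M_i^\circ\subset E_i$, with $\gamma=1/(4d+4)$. Put $E_i'=p_i+\gamma M_i^\circ$. For $p\in E_i'$ and $G=\Psi-\langle p,\cdot\rangle$, the inclusion $p+\gamma M_i^\circ\subset E_i$ gives

$$
G(y)\ge G(z_i)-1+\gamma\|y-z_i\|_{M_i}\qquad\text{for all }y,
$$

where the norm has unit ball $M_i$. If also $p\in E_k'$, the same inequality for $k$ gives, for $v\in M_k$,

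$$
G(z_k+v)\le2G(z_k)+1-G(z_k-v)\le G(z_k)+2\le G(z_i)+3.
$$

Thus $z_k+M_k\subset z_i+(4/\gamma)M_i$. Among the indices with $p\in E_i'$, choose $i$ with $\operatorname{vol}(M_i)$ smallest. Disjointness shows that there are at most $(4/(\gamma\eta))^d$ such indices. Therefore

$$
\sum_i\operatorname{vol}(M_i^\circ)\le C\Lambda^d. \tag{11}
$$

Finally, $N\le C\sum_i(\operatorname{vol}M_i\cdot\operatorname{vol}M_i^\circ)^{1/2}$. Apply Cauchy–Schwarz with (10) and (11). □

**The square-root bound.** Suppose $D/H\le x\le HD$. Put $\psi(z)=\sqrt{1+|z|^2}$. For $z\in\Omega$, its second difference in direction $v$ is at least $c\min\{|v|^2,|v|\}$. Apply Lemma S3 to $Z=\Omega$ and

$$
\Psi=\frac1D\sum_h\phi_h+\frac{Hx}{D}\psi,\qquad\Lambda=\frac{2Hx}{D}.
$$

For $z\in\Omega$, every $v\in M(z)$ has $|v|\le C\sqrt{D/(Hx)}$. We can therefore take $U$ to be a fixed ball, obtaining $O((Hx/D)^{d/2})$ cells.

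A convex function's deviation from its tangent is at most its second difference. So the sum in (9), over all heads, is at most $D$ on $M(z)$. Each linear term is at most $C\sqrt{xD/H}\le CD$. Lemma S2 with $r=2$ gives separators of degree $O(D)$, and Lemma S1 gives $\beta_j=O((HxD)^{d/2})$. This completes the upper bound in Theorem 3.

## C Proof of the High-Score Upper Bound

Assume $H\le1/\delta$ and $x\ge HD$.

**Scales.** Define

$$
f_h=\max\{0,\,3-D^{-1}\log a_h\},\qquad K_h=\{f_h\le7\}\subset\mathbb R^d.
$$

Each $f_h$ is convex and $(x/D)$-Lipschitz. By (8), $f_h\ge2$ on $\mathcal I$. Let $\rho_h$ be the signed distance to $\partial K_h$, negative inside; it is convex. Omit $\rho_h$ from all formulas when $K_h$ is empty or equals $\mathbb R^d$. Put $\rho=\min_h|\rho_h|$, with an empty minimum equal to infinity.

The scales are $L=H,2H,4H,\dots,L_*$, ending at the first value at least $x/D$. Assign to $z\in\Omega$ the least scale with $L\rho(z)\ge40$, or $L_*$ if there is none. Define

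$$
f_h^L(z)=\min_y\{f_h(y)+L|z-y|\}.
$$

This function is convex, $L$-Lipschitz, and between zero and $f_h$. It equals $f_h$ wherever $f_h$ has a subgradient of norm at most $L$. In particular, $f_h^{L_*}=f_h$. Summing over scales $L'\le L$, set

$$
\Psi_L=\psi+\sum_{L'\le L}\sum_h\big(f_h^{L'}+L'\max\{\rho_h,0\}\big).
$$

This function is $5HL$-Lipschitz, and its sets $M_L(z)$ shrink as $L$ increases. Cover the points of each scale $L$ using Lemma S3 with $\Psi_L$.

Every summand $g$ of $\Psi_L$ is nonnegative and convex. For $v\in M_L(z)$ and $0\le\theta\le1$, it follows that

$$
g(z\pm v)\le2g(z)+1,\qquad|g(z+\theta v)-g(z)|\le\theta(g(z)+1). \tag{12}
$$

**Counting cells.** Let $z$ have scale $L$. The first inequality in (12) gives $\rho_h(z\pm v)\le\rho_h(z)+|\rho_h(z)|+1/L$. By convexity, for $y\in z+\frac1{16}M_L(z)$,

$$
|\rho_h(y)-\rho_h(z)|\le\tfrac1{16}(|\rho_h(z)|+1/L).
$$

The choice of scale now gives

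$$
L\rho(y)\ge37\quad\text{if }L<L_*,\qquad
L\rho(y)\le86\quad\text{if }L>H. \tag{13}
$$

The summand $\psi$ keeps all these points in a fixed ball. Each level set of $\rho_h$ lies in the boundary of a convex set, so its area in that ball is at most $C$. Since $|\nabla\rho_h|=1$ almost everywhere, the coarea formula and (13) let us take $\operatorname{vol}(U)\le CH/L$. For $L=H$, the ball itself suffices. There are therefore $O(\sqrt{(H/L)(HL)^d})$ cells of scale $L$.

By (13), cells of scales $L'<L$ can meet only if $L=2L'$. A cell of scale $L>H$ centered at $z$ also lies in $z+\frac1{16}M_{L/2}(z)$. When the cells are ordered by increasing scale, Lemma S3 thus shows that each meets $O(1)$ earlier ones.

**Separating labels.** Fix a cell $R=z+V$ of scale $L$. We may assume that it meets $\mathcal I$. Put $S=\{h:z\in K_h\}$.

For $h\notin S$, we have $f_h^L(z)\ge7$. This is immediate if $L=L_*$, and otherwise follows because every $y\in K_h$ has $L|z-y|\ge40$. By (12), $f_h\ge f_h^L\ge6$ on $R$. Hence $\sum_{h\notin S}a_h\le H\delta^3\le\delta/4$ there.

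For $h\in S$, we claim that

$$
f_h=f_h^L\quad\text{on }z+\tfrac12M_L(z). \tag{14}
$$

Only $L<L_*$ needs proof. In that case $f_h\le7$ on the ball of radius $40/L$ about $z$. For $v\in M_L(z)$, (12) gives $f_h^L(z+v)\le15$. So some $y$ satisfies $f_h(y)\le15$ and $|y-z-v|\le15/L$. Convexity gives $f_h\le11$ on the ball of radius $20/L$ about $(z+y)/2$. That ball contains the ball of radius $12/L$ about $z+v/2$. Since $f_h\ge0$, its subgradients at $z+v/2$ have norm at most $11L/12$. This proves (14).

Some point of $R$ has $f_h\ge2$, so (12) and (14) give $1\le f_h(z)\le7$ for $h\in S$. On $z+\frac18M_L(z)$ they then give $f_h>0$ and $|f_h-f_h(z)|\le1$. On this set, which contains $z+2V$, the function $\phi_h$ equals $Df_h^L$ plus a constant. The second differences of these $\phi_h$ therefore sum to at most $D$. Convexity also gives $|\langle\nabla\phi_h(z),v\rangle|\le D$ for $v\in2V$.

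Lemma S2 applies with $r=2$ and $\kappa=1$. Lemma S1 gives (7). Since $L_*<2x/D$, summation proves both upper bounds in Theorem 4. □

## D Finite Constructions for the Joint Law

A scalar function has *type* $(k,\sigma)$ if it is written as a sum of at most $k$ terms $b/Q$. Here $b$ is real and $Q$ is a finite positive exponential sum with exponents of norm at most $\sigma$. The *amplitude* of this representation is $\sum|b|/Q$.

**Finite attention realization.** Given a function of type $(H,x)$, use one token for each exponential term, together with source and query tokens. With query vector $(z,1)$ and independent token embeddings, the keys can prescribe arbitrary affine scores. In head $h$, assign its own tokens the logarithms of their terms. Assign the other $n_h$ tokens, including the source, the constant score $\log\zeta$. The output coefficient $b_h/\zeta$ then gives $b_h/(Q_h+n_h\zeta)$. This has score budget $x$ and converges uniformly on $\Omega$ to $b_h/Q_h$ as $\zeta\downarrow0$.

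A *wave* is a continuous function $[s_0,s_3]\to[0,1]$ taking the values $1,0,1,0$ at points $s_0<s_1<s_2<s_3$. A *wave box* for $g$ is a subset of $\Omega$ that, in some affine coordinates, is the product of the domains of $d$ waves. On it, $g$ must be within $1/8$ of the sum of those waves and have amplitude at most $1/(8\delta)$.

**Lemma S4** (Linked witnesses)**.** *If a function of type $(H,x)$ has $N$ disjoint wave boxes, then $\mathcal B_{d,j}(H,x,\delta)\ge N$ for every $0\le j<d$.*

*Proof.* For small $\zeta$, all gain-perturbed responses of the realization are within $1/3$ of the wave sum on each box. Use threshold $d-j-\frac12$. In one box, label the four marked points of each coordinate $0,1,2,3$. Consider the spheres

$$
\alpha=\partial\big([0,2]^{j+1}\big)\times\{2\}^{d-j-1},\qquad
\iota=\{1\}^j\times\partial\big([1,3]^{d-j}\big).
$$

On $\alpha$ at least $d-j$ waves equal one, so $\alpha\subset\mathcal A$. On $\iota$ at least $j+1$ waves vanish, so $\iota\subset\mathcal I$.

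The disk $[0,2]^{j+1}\times\{2\}^{d-j-1}$ meets $\iota$ transversally in exactly one point. It misses all other boxes. The matrix of linking numbers between the active and inactive spheres is therefore diagonal with entries $\pm1$, using reduced cycles for zero-dimensional spheres. A cycle that bounds in $\Omega\setminus\mathcal I$ links no $\iota$. The $N$ active spheres are thus independent there. □

**Lemma S5** (Rational waves)**.** *For odd $n\ge3$ and $\sigma>0$, there is $W:[0,1]\to[0,1]$ of type $(2n,\sigma)$ containing $\lfloor(n+1)/4\rfloor$ disjoint waves. Its amplitude is at most $2n(1+1/\sigma)^{Cn}$.*

*Proof.* Put $y=e^{\sigma s}$, $Y=e^\sigma$, $u=\sqrt{(y-1)/(Y-y)}$, and $\mu_l=e^{-\sigma l/(2n)}$. Define

$$
W(s)=\cos^2\Big(\sum_{l=1}^n\arctan(u/\mu_l)\Big).
$$

The angle increases from zero to $n\pi/2$, giving the wave count. We have $2W-1=\operatorname{Re}\prod_l(\mu_l+iu)/(\mu_l-iu)$. Since $n$ is odd, partial fractions give

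$$
W=\sum_lc_l\frac{\mu_l^2}{\mu_l^2+u^2}
=\sum_lc_l\mu_l^2\Big(\frac Y{R_l}-\frac1{R_l/y}\Big),
$$

where

$$
c_l=\prod_{k\ne l}\frac{\mu_k+\mu_l}{\mu_k-\mu_l},\qquad
R_l=(1-\mu_l^2)y+(\mu_l^2Y-1).
$$

Both coefficients of $R_l$ are nonnegative, so the type is $(2n,\sigma)$. For $1\le y\le Y$ we have $R_l\ge\mu_l^2(Y-1)$. The amplitude is thus at most $2(1+1/\sigma)\sum_l|c_l|$. Finally,

$$
\log|c_l|\le2\sum_{k=1}^n\log\coth\frac{\sigma k}{4n}
\le\frac{8n}{\sigma}\int_0^{\sigma/4}\log\coth v\,dv
\le Cn\log(1+1/\sigma).
$$

The last step uses integrability on $(0,\infty)$ when $\sigma\ge1$, and $\coth v\le1+1/v$ otherwise. □

For $\lambda>0$ and $P_\pm\ge0$, define the two-head expression

$$
\Gamma_\lambda(P_+,P_-)
=\frac1{\lambda(1+\lambda P_-)}-\frac1{\lambda(1+\lambda P_+)}
=\frac{P_+-P_-}{(1+\lambda P_+)(1+\lambda P_-)}. \tag{15}
$$

It approximates $P_+-P_-$ with relative error at most $\lambda(P_++P_-)$. It has amplitude at most $2/\lambda$ and is $1$-Lipschitz in each argument.

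**Lemma S6** (Head–score exchange)**.** *Let $g$ have type $(km,\sigma)$ and amplitude at most $A$ on $\Omega$. For every $\epsilon>0$, it is within $\epsilon$ on $\Omega$ of a function of type $(2k,2m\sigma)$ with amplitude at most $2kA^2e^{2dm\sigma}/\epsilon$.*

*Proof.* Split the terms into at most $k$ groups of size at most $m$. Write each group as $(P_+-P_-)/Q$. Here $Q$ is the product of its denominators, normalized by $Q(0)=1$, and $P_\pm$ collect the terms of each sign. All exponents have norm at most $m\sigma$, so $|\log Q|\le dm\sigma$ on $\Omega$. Also $P_++P_-\le Ae^{dm\sigma}$.

Replace the group by $\Gamma_\lambda(P_+,P_-)/Q$ with $\lambda=\epsilon A^{-2}e^{-dm\sigma}$. Each group incurs relative error at most $\epsilon/A$. The error, type, and amplitude bounds follow from (15). □

**Budgets up to $D$.** Suppose $1\le x\le D$. Let $n$ be the largest odd integer at most $c_0\nu(H,x)$, for a small constant $c_0$. Since $\nu\ge D/\log(e+D)$, we have $n\ge3$ and $n\asymp\nu$ for large $D$. Put

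$$
k=\min\{\lfloor H/2\rfloor,2dn\},\qquad
m=\lceil2dn/k\rceil\le1+6dn/H,\qquad
\sigma=\frac{x}{20dm}.
$$

Apply Lemma S6 to $\sum_iW(z_i)$ with $\epsilon=1/D$. The result has type $(H,x)$. Since $n\le D^2$, its log amplitude is at most

$$
\frac D{10}+C\log D+\frac{Cn}{x}+Cn\log\Big(1+\frac{Cn}{Hx}\Big), \tag{16}
$$

with $C$ independent of $c_0$. The third term is at most $Cc_0D$ because $\nu\le xD$. If $Hx>D$, the last term is $O(n^2/(Hx))=O(c_0^2D)$. If $Hx\le D$ and $Cc_0\le1$, it is at most $Cc_0\nu\log(1+D/(Hx))\le Cc_0D$.

Choose $c_0$ small and then $D_0$ large. The amplitude is then at most $e^{D/4}$, and there are $\Omega(\nu^d)$ disjoint wave boxes. Using budget $D$ also gives the required order for $D\le x\le12dD$.

**Budgets up to $HD$.** For $12dD\le x\le HD$, set $J=\lfloor x/(12dD)\rfloor$ and $k=\lfloor H/(dJ)\rfloor\ge2$. The preceding construction in dimension one gives a function of type $(k,D)$ on $[0,1]$. It has amplitude at most $e^{D/4}$ and is within $1/D$ of a function with $\Omega(\nu(k,D))$ disjoint waves. Multiply all its denominators by

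$$
1+e^{2D(s-2)}+e^{-2D(s+1)}.
$$

This changes it by $O(e^{-D})$ on $[0,1]$. At distance $r\ge3$ from that interval, its amplitude is now at most $e^{D/4+Dr-2D(r-1)}\le e^{-Dr/4}$.

Sum the translates by $0,4,\dots,4(J-1)$. On each translated unit interval, the other copies have total amplitude $O(e^{-3D/4})$, uniformly in $J$. Substitute $s=4Jz_i$ and sum over $i$. The result has type $(dJk,12JD)$, hence type $(H,x)$. It has $\Omega((J\nu(k,D))^d)$ disjoint wave boxes, and

$$
J\nu(k,D)=\min\{JD\sqrt k,\,JD^2\}\asymp\nu(H,x).
$$

Lemma S4 completes the proof of Theorem 3. □

## E Finite Construction for the High-Score Law

Assume $d\ge2$ and $2\le H\le\delta^{-1/2}$. Put $n=\lfloor D/36\rfloor$, $\lambda=e^{-9n}$, and $J=\max\{1,\lfloor H/(2d)\rfloor\}$.

**Waves with positive exponents.** Let $\mathrm{Ch}_n$ be the Chebyshev polynomial of degree $n$. The function $W(s)=\frac12(1+\mathrm{Ch}_n(4e^s-3))$ contains $\lfloor n/4\rfloor$ disjoint waves on $I=[-\log2,0]$. Set

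$$
p(s)=W(s)\sum_{l=n}^{4n}\binom{4n}{l}e^{ls}(1-e^s)^{4n-l}.
$$

Hoeffding's inequality gives $|p-W|\le e^{-n/2}$ on $I$. The exponents of $p$ lie in $[n,5n]$. The polynomial $\mathrm{Ch}_n(4y-3)$ has positive roots, so its absolute coefficients sum to $|\mathrm{Ch}_n(-7)|\le14^n$. Those of $p$ therefore sum to at most $14^n3^{4n}$.

Split $p$ by the signs of its coefficients and add $e^{ns}$ to both parts. This gives positive exponential sums satisfying

$$
P_+-P_-=p,\qquad P_\pm(s)\ge e^{ns}\ \ (s\in\mathbb R),\qquad
P_+(s)+P_-(s)\le e^{n(8+s)}\ \ (s\le0). \tag{17}
$$

Let $g_0=\Gamma_\lambda(P_+,P_-)$. By (15) and (17), $|g_0-W|\le2e^{-n/2}$ on $I$, and $|g_0(s)|\le e^{n(18-|s|)}$ for all $s$. Consequently, for $0\le l<J$,

$$
\sum_{k=0}^{J-1}g_0(s+20k)=W(s+20l)+O(e^{-n/2})
\quad\text{on }I-20l\subset[-20J,0]. \tag{18}
$$

**Boxes along a paraboloid.** For an integer $N\ge1$, use coordinates $\xi=C_0N(z_1,\dots,z_{d-1})$ and $\tau=C_0N^2z_d$. For each $u\in\{4d,8d,\dots,4dN\}^{d-1}$, define affine coordinates

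$$
r_d^u=2\langle u,\xi\rangle-|u|^2-\tau,\qquad
r_i^u=r_d^u+\xi_i-u_i\quad(i<d).
$$

Let $\Pi_u=\{r^u\in[-1,0]^d\}$. On this box, $|\xi_i-u_i|\le1$ and $\tau=|\xi|^2-|\xi-u|^2-r_d^u\in[0,CN^2]$. Thus $\Pi_u\subset\Omega$ for a sufficiently large $C_0=C_0(d)$.

On $\Pi_u$, take $u'\ne u$ and put $q=|\xi-u'|$. Then $q\ge\frac34|u-u'|\ge3d\ge6$. Since $r_d^{u'}=r_d^u+|\xi-u|^2-q^2$, every $i\le d$ satisfies

$$
r_i^{u'}\le d+q-q^2\le-4q\le-3|u-u'|. \tag{19}
$$

In particular, the boxes are disjoint.

**Sharing the heads.** For $1\le i\le d$ and $0\le l<J$, define

$$
P_\pm^{il}(z)=\sum_uP_\pm\big(20Jr_i^u(z)+20l\big).
$$

On $\Pi_u$, (17) and (19) bound the terms with $u'\ne u$ by

$$
\sum_{u'\ne u}e^{8n-40Jn|u-u'|}\le Ce^{-Jn}.
$$

If $H\ge2d$, take $g=\sum_{i,l}\Gamma_\lambda(P_+^{il},P_-^{il})$, which uses $2dJ\le H$ heads. Because $\Gamma_\lambda$ is Lipschitz, the terms with $u'\ne u$ change $g$ on $\Pi_u$ by $O(Je^{-Jn})=O(e^{-n})$. Apply (18) in each coordinate $20Jr_i^u$. On every product of the resulting wave intervals, $g$ is within $O(e^{-n/2})$ of the wave sum.

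If $H<2d$, then $J=1$. Take the two-head function $g=\Gamma_\lambda(\sum_iP_+^{i0},\sum_iP_-^{i0})$. On $\Pi_u$ both arguments are $O(e^{8n})$, so (15) gives the same approximation.

In both cases the amplitude is at most $He^{9n}\le\delta^{-3/4}\le1/(8\delta)$. All exponents have norm at most $C_1HDN^2$, for a constant $C_1=C_1(d)$. When $x\ge C_1HD$, choose $N=\lfloor\sqrt{x/(C_1HD)}\rfloor$. Lemma S4 gives

$$
\mathcal B_{d,j}(H,x,\delta)\ge N^{d-1}\big(J\lfloor n/4\rfloor\big)^d
\ge c\,(HD)^{(d+1)/2}x^{(d-1)/2}.
$$

For $HD\le x<C_1HD$, Theorem 3 at budget $HD$ gives the same order. This proves Theorem 4. □
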